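# The cost of replacing edges in the decentralized conditional gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the convergence of the decentralized Frank–Wolfe algorithm depends on the speed at which the network changes. The local functions are convex and smooth. The communication matrices are symmetric and stochastic, with spectral gap at least $1/\chi$ and no eigenvalue below $-1/2$. Their weights change by at most $\nu$ per node and iteration; for regular graphs with Metropolis weights, $\nu$ can be taken to be the fraction of edges replaced. After $T\ge\chi\ln(e\chi)$ iterations the error is $O((\chi+\chi^{3/2}\nu^{1/4})/T)$, plus a term of order $T^{-2}$ due to the initial gradients. For $\chi^{-2}\lesssim\nu\le1$, a three-dimensional quadratic example shows that the leading term is sharp up to an absolute constant.

## Introduction

The conditional gradient method [1, 2] minimizes a smooth convex function over a compact convex set without projections. Step $t$ solves a linear problem over the set and moves a fraction $2/(t+2)$ of the way to its solution. Wai, Lafond, Scaglione and Moulines [3] adapted the method to networks by letting each node track the average gradient. Vedernikov, Rogozin and Gasnikov [4] extended the analysis to time-varying graphs. Their estimates give an error $O(N\chi^2L\rho^2/T)$. Here $N$ is the number of nodes, $1/\chi$ the spectral gap, $L$ the smoothness constant and $\rho$ the diameter of the set. We know of no better published bound for this algorithm on time-varying graphs.

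The last experiment in [4] keeps the number of edges fixed and replaces some of them at every iteration. It detects no effect of the number replaced. We ask whether there is such an effect in the worst case, and how large it is.

For symmetric stochastic matrices with no eigenvalue below $-1/2$, we bound the coefficient of $L\rho^2/T$ by a constant times
$$\chi+\chi^{3/2}\nu^{1/4},$$
where $\nu$ is the rate of change of the weights (Theorem 1). For $\chi^{-2}\lesssim\nu\le1$ this order is attained on regular graphs that replace at most a fraction $\nu$ of their edges at each iteration (Theorem 2). So the worst-case coefficient is $O(\chi)$ exactly when $\nu=O(\chi^{-2})$.

Both theorems concern the unmodified algorithm, which uses no knowledge of $\chi$ or $\nu$. If $\chi$ is known, repeated consensus steps give a communication cost linear in $\chi$ [4]. Sliding methods offer other trade-offs on fixed graphs [5]. For unconstrained gradient tracking on a fixed graph, keeping the spectrum away from $-1$ is known to improve the dependence on the gap [6, 7]. The work on slowly varying networks [8–11] asks a different question, namely when *acceleration* survives. The closest result there is the consensus bound $\widetilde O(\sqrt\chi+\min\{\beta\chi^2,\chi\})$ of [11], for matrices changing by $\beta$ in operator norm. That norm need not be small when a single edge is replaced.

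Our main tool is a weak $L^{4/3}$ estimate for the increments of a time-varying consensus process (Lemma 2). It is a discrete form of non-autonomous maximal regularity; see [12] for the Hilbert space theory under bounded variation. Comparison with a fixed matrix on a time window also appears in [11], and a subgraph common to all the graphs is used in [9]. Lemma 1 uses the filling scheme of Chacon and Ornstein [13]. The idea of deriving a dimension-free weak-type bound from such an obstacle decomposition is taken from Ouyang, Spector and Stockdale [14].

## 1. Decentralized optimization

### 1.1. Problem statement

Let $D\subset\mathbb R^d$ be compact and convex, with diameter $\rho>0$. Node $i$ holds a function $f_i$, and the nodes seek
$$f^*=\min_{x\in D}f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i .$$

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient on $D$.

For $z=(z^1,\dots,z^N)\in(\mathbb R^d)^N$ we write $\bar z$ for the mean of the $z^i$ and put
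$$(\Pi z)^i=z^i-\bar z,\qquad \|z\|_p=\Big(\frac1N\sum_i|z^i|^p\Big)^{1/p}.$$
Here $|\cdot|$ is the Euclidean norm. Inner products of such tuples also carry the factor $1/N$. The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ and $\asymp$ are absolute.

### 1.2. Communication matrix

At iteration $t$ the nodes average with a matrix $W_t$ whose off-diagonal entries vanish outside the edges of the current graph.

**Assumption 2.** Each $W_t$ is symmetric, has nonnegative entries and satisfies $W_t\mathbf 1=\mathbf 1$. Its eigenvalues on $\mathbf 1^\perp$ lie in $[-\frac12,\lambda]$, where $\lambda=1-1/\chi$ and $\chi\ge2$.

The lower bound on the spectrum can be enforced by passing to $(I+W_t)/2$, which at most doubles $\chi$.

**Assumption 3.** There is $\nu\in[0,1]$ such that for all $T\ge1$
$$\sum_{t<T}\frac1N\sum_{i<j}\big|[W_{t+1}]_{ij}-[W_t]_{ij}\big|\le\nu T .$$

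Every sequence satisfying Assumption 2 satisfies this with $\nu=1$. For the Metropolis weights $1/(1+\max\{\deg i,\deg j\})$, the parameter $\nu$ counts replaced edges.

* If the graphs are regular of the same degree, and at most a fraction $\nu$ of the edges is replaced per iteration, then Assumption 3 holds with this $\nu$.
* For arbitrary graphs with at most $k$ edges replaced per iteration, it holds with $\nu=\min\{1,2k/N\}$. Indeed, an inserted edge has weight at most $1/2$. At an endpoint of former degree $a$, the other weights change in total by at most $a/((a+1)(a+2))\le1/6$. Deletions are symmetric.

### 1.3. The algorithm

All nodes start from the same point of $D$. Put $g_t^i=\nabla f_i(x_t^i)$, $y_0=g_0$ and $\gamma_t=2/(t+2)$. Written in terms of the points obtained after the consensus step, the method of [3, 4] is as follows.

**Algorithm 1.** For $t=0,1,\dots$
$$
\begin{aligned}
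v_t^i&\in\operatorname*{argmin}_{v\in D}\langle y_t^i,v\rangle,\qquad i=1,\dots,N,\\
x_{t+1}&=W_t\big(x_t+\gamma_t(v_t-x_t)\big),\\
y_{t+1}&=W_t\big(y_t+g_{t+1}-g_t\big).
\end{aligned}
$$

The points $x_t^i$ stay in $D$, and $\bar y_t=\bar g_t$. We set
$$\zeta=\|\Pi g_0\|_2,\qquad K=1+(\chi^2\nu)^{1/4}.$$

## 2. Theoretical bounds

### 2.1. Upper bound on the convergence rate

**Theorem 1.** *Under Assumptions 1–3, for every $T\ge\chi\ln(e\chi)$,*
$$f(\bar x_T)-f^*\le C\big(\chi+\chi^{3/2}\nu^{1/4}\big)\frac{L\rho^2}{T}+\frac{2\chi^2\rho\zeta}{T^2},\qquad \|\Pi x_T\|_2\le\frac{3\chi\rho}{T+1}.$$

The tracking error is driven by the increments $x_{t+1}-x_t$, which are on average much smaller than the distance from consensus. Two lemmas estimate them. For a symmetric stochastic matrix $P$ write
$$\mathcal E_P(z)=\langle z,(I-P)z\rangle=\frac1N\sum_{i<j}P_{ij}|z^i-z^j|^2 .$$

**Lemma 1.** *Let $P\succeq-\frac12I$ be symmetric and stochastic with nonnegative entries. Let $z_{t+1}=Pz_t+a_t+b_t$ for $0\le t<m$. Then for every $\kappa>0$*
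$$\frac1N\#\{(t,i):|z_{t+1}^i-z_t^i|>\kappa\}\le\frac{4\mathcal E_P(z_0)+32\sum_t\|a_t\|_2^2}{\kappa^2}+\frac{34\sum_t\|b_t\|_1}{\kappa}.$$

*Proof.* First let $b=0$, and put $d_t=z_{t+1}-z_t$. Since $(I-P)z_t=a_t-d_t$ and $I-P\preceq\frac32I$,
$$\mathcal E_P(z_{t+1})-\mathcal E_P(z_t)\le2\langle a_t-d_t,d_t\rangle+\tfrac32\|d_t\|_2^2\le4\|a_t\|_2^2-\tfrac14\|d_t\|_2^2 .$$
Therefore
$$\sum_t\|d_t\|_2^2\le4\mathcal E_P(z_0)+16\sum_t\|a_t\|_2^2.\tag{2.1}$$

In general, let $\beta=\sum_t\|b_t\|_1$ and $u_0=0$. Let $c_t^i$ be the projection of $(Pu_t+b_t)^i$ onto the ball of radius $\kappa$ about the origin, and put $u_{t+1}=Pu_t+b_t-c_t$. The vectors $u_{t+1}^i$ and $c_t^i$ point in the same direction, so
$$\|u_{t+1}\|_1+\|c_t\|_1=\|Pu_t+b_t\|_1\le\|u_t\|_1+\|b_t\|_1 .$$
Hence $\sum_t\|c_t\|_1\le\beta$ and $\sum_t\|c_t\|_2^2\le\kappa\beta$.

If $u_{t+1}^i\ne0$, then $|c_t^i|=\kappa$. Thus $u_t^i=u_{t+1}^i=0$ for all but at most $2N\beta/\kappa$ pairs $(t,i)$. At all other pairs, $z$ and $z-u$ have the same increment. The sequence $z-u$ satisfies the recursion with input $a_t+c_t$. Applying (2.1) and Chebyshev's inequality to it proves the lemma. ∎

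**Lemma 2.** *Let Assumptions 2 and 3 hold. Let $z_0=0$ and $z_{t+1}=W_tz_t+a_t$, where $\bar a_t=0$ and $\|a_t\|_2\le1$. For $T\ge1$, let $F(\kappa)$ be the fraction of pairs $(t,i)$ with $t<T$ for which $|z_{t+1}^i-z_t^i|>\kappa$. Then*
$$\|z_t\|_2\le\chi,\qquad F(\kappa)\le C(K/\kappa)^{4/3},\qquad\sum_{t<T}\|z_{t+1}-z_t\|_{5/4}\le CKT .$$

*Proof.* The first bound follows from $\|z_{t+1}\|_2\le\lambda\|z_t\|_2+1$. Put $E_t=\mathcal E_{W_t}(z_t)$. As $I-W_t^2\succeq\frac12(I-W_t)$, we have $\|z_{t+1}\|_2^2\le\|z_t\|_2^2-\frac12E_t+3\chi$. Hence
$$\sum_{t<T}E_t\le6\chi T.\tag{2.2}$$

Fix an integer $m\ge1$. Some residue class modulo $m$ contributes at most $6\chi T/m$ to this sum. Cut $\{0,\dots,T-1\}$ into windows that begin at $0$ and at the members of this class. Each window has length at most $m$. Since $E_0=0$, the values of $E_t$ at the beginnings of the windows sum to at most $6\chi T/m$.

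For a window $H$, define $P_{ij}=\min_{t\in H}[W_t]_{ij}$ for $i\ne j$, and choose the diagonal so that $P$ is stochastic. For $t\in H$, the matrix $P-W_t$ is a graph Laplacian with edge weights
$$d_{ij}=[W_t]_{ij}-P_{ij}\in\big[0,[W_t]_{ij}\big].$$
So $P\succeq W_t\succeq-\frac12I$ and $\mathcal E_P(z_t)\le E_t$.

Let $V_H$ be the part of the sum in Assumption 3 with $t,t+1\in H$. Then $\frac1N\sum_{i<j}d_{ij}\le V_H$. By Cauchy–Schwarz, the vector $b_t=(W_t-P)z_t$ satisfies
$$\|b_t\|_1\le\frac2N\sum_{i<j}d_{ij}|z_t^i-z_t^j|\le2\sqrt{V_HE_t}.$$
Since $\sum_H|H|V_H\le m\nu T$, Cauchy–Schwarz and (2.2) give $\sum_{t<T}\|b_t\|_1\le2T\sqrt{6m\nu\chi}$. Applying Lemma 1 on every window, we obtain
$$F(\kappa)\le C\Big(\frac1{\kappa^2}+\frac{\chi}{m\kappa^2}+\frac{\sqrt{m\nu\chi}}{\kappa}\Big).$$
The last term is absent when $m=1$, because then $b_t=0$.

The window length may depend on the level $\kappa$. Take $m=\lceil(\chi/(\nu\kappa^2))^{1/3}\rceil$, or let $m\to\infty$ if $\nu=0$. This gives
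$$F(\kappa)\le C\big(\kappa^{-2}+(\chi^2\nu)^{1/3}\kappa^{-4/3}\big).$$
The second bound follows for $\kappa\ge K$, and it is trivial for $\kappa<K$. Since $5/4<4/3$, integration gives $\frac1T\sum_{t<T}\|z_{t+1}-z_t\|_{5/4}^{5/4}\le CK^{5/4}$. Jensen's inequality yields the third bound. ∎

*Proof of Theorem 1.* **Increments.** The sequence $z_t=(t+1)\Pi x_t$ satisfies $z_0=0$ and
$$z_{t+1}=W_tz_t+W_t\Pi(2v_t-x_t).$$
The input has mean zero and norm at most $3\rho$, so Lemma 2 applies to $z_t/(3\rho)$. This proves the consensus bound for every $t$.

Put $d_t=(t+2)\|x_{t+1}-x_t\|_{5/4}$. We have $(t+2)\Pi(x_{t+1}-x_t)=z_{t+1}-z_t-\Pi x_t$ and $(t+2)|\bar x_{t+1}-\bar x_t|\le2\rho$. Hence $d_t\le\|z_{t+1}-z_t\|_{5/4}+3\rho$. Lemma 2 and summation by parts give, for all $T\ge1$,
$$\sum_{t<T}d_t\le CK\rho T,\qquad\sum_{t<T}\frac{d_t}{t+2}\le CK\rho\ln(eT).\tag{2.3}$$

**Tracking error.** The operator $\Phi_{t,s}=W_{t-1}\cdots W_s\Pi$ has norm at most $2$ in $\|\cdot\|_1$ and at most $\lambda^{t-s}$ in $\|\cdot\|_2$. Let $\|b\|_{5/4}=1$. Splitting $b$ according to whether $|b^i|>M$ gives $\|\Phi_{t,s}b\|_1\le2M^{-1/4}+\lambda^{t-s}M^{3/8}$. With $M=\lambda^{-8(t-s)/5}$, the right side equals $3\lambda^{2(t-s)/5}$.

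Since $\Pi y_t=\Phi_{t,0}g_0+\sum_{s<t}\Phi_{t,s}(g_{s+1}-g_s)$, it follows that
$$\|\Pi y_t\|_1\le\lambda^t\zeta+3L\sum_{s<t}\lambda^{2(t-s)/5}\frac{d_s}{s+2}.$$
For $T\ge\chi\ln(e\chi)$ we have $\chi\ln(eT)\le2T$. So by (2.3),
$$\sum_{t<T}(t+1)\|\Pi y_t\|_1\le\chi^2\zeta+CL\sum_{s<T}\Big(\chi+\frac{\chi^2}{s+2}\Big)d_s\le\chi^2\zeta+C\chi KL\rho T.\tag{2.4}$$

**Descent.** This step is the usual one [3]. Let $x^*$ be a minimizer and $\Delta_t=f(\bar x_t)-f^*$. The choice of $v_t^i$ gives $\langle\nabla f(\bar x_t),v_t^i-x^*\rangle\le\rho|y_t^i-\nabla f(\bar x_t)|$. Also $|\bar y_t-\nabla f(\bar x_t)|\le L\|\Pi x_t\|_1$. By convexity and smoothness,
$$\Delta_{t+1}\le(1-\gamma_t)\Delta_t+\gamma_t\rho\Big(\|\Pi y_t\|_1+\frac{3\chi L\rho}{t+1}\Big)+\frac{\gamma_t^2L\rho^2}{2}.$$
Multiplying by $(t+1)(t+2)/2$ and summing, we get
$$\frac{T(T+1)}2\Delta_T\le\rho\sum_{t<T}(t+1)\|\Pi y_t\|_1+(3\chi+1)L\rho^2T .$$
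Together with (2.4), this proves the theorem. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold for the Metropolis matrices, or for their averages with $I$. Suppose at most $k$ edges are replaced per iteration. Then $f(\bar x_T)-f^*\le\varepsilon$ after*
$$T=O\Big(\Big(\chi+\chi^{3/2}\Big(\frac kN\Big)^{1/4}\Big)\frac{L\rho^2}{\varepsilon}+\chi\sqrt{\frac{\rho\zeta}{\varepsilon}}+\chi\ln(e\chi)\Big)$$
*iterations.*

If the replaced edges are random, this holds on every sample path that satisfies the assumptions. No independence is required.

### 2.2. Lower bound on the convergence rate

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\chi\ge2$ and $C_0\chi^{-2}\le\nu\le1$. There is a sequence of regular graphs of the same degree, with at most a fraction $\nu$ of the edges replaced at each iteration, whose Metropolis matrices satisfy Assumptions 2 and 3. For every $T\ge\chi$ there are convex quadratic functions on a set $D\subset\mathbb R^3$, with $L=1$, $\rho=2$ and $\zeta\le C_0K$, for which Algorithm 1 on these graphs gives*
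$$f(\bar x_t)-f^*\ge c_0\frac{\chi^{3/2}\nu^{1/4}}{T}\qquad\text{for all }1\le t\le T.$$
*Every linear subproblem in these $T$ iterations has a unique solution.*

The network consists of two rings of cliques that turn in opposite directions. Only one ring carries curved functions. A wave of disagreement in $x$ then produces a wave in $y$, and the linear oracle feeds it back into $x$.

**The graphs.** Put
$$m=\lceil3\nu^{-1/2}\rceil,\qquad n=\lfloor\sqrt{\chi/m}\rfloor,\qquad\varphi=2\pi/n,\qquad\omega=e^{\mathrm i\varphi}.$$
By increasing $C_0$ we may assume that $n$ exceeds any given absolute constant. Note that $n\asymp(\chi^2\nu)^{1/4}\asymp K$ and $\varphi^2\asymp m/\chi$.

The nodes are the triples $(j,\pm,l)$ with $j\in\mathbb Z_n$ and $0\le l<m$. The node $(j,\pm,l)$ is always joined to $(j+1,\pm,l)$, to $(j-1,\pm,l)$, and to every $(j,\pm,l')$ with $l'\neq l$. At time $t$ we also join $(j,+,l)$ to $(j+2k_l(t),-,l)$, where $k_l(t)=\lfloor(t+l)/m\rfloor$.

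The degree is $m+2$, so all edge weights equal $1/(m+3)$. Each iteration changes one $k_l$. It therefore replaces $n$ of the $nm(m+2)$ edges, a fraction below $\nu$.

The graph Laplacian is the sum of ring, clique and matching parts, so its norm is at most $4+m+2$. Thus $W_t\succeq-\frac3{m+3}I\succeq-\frac12I$. To bound the gap, decompose by frequency in $j$. At nonzero frequencies the ring part is at least $2-2\cos\varphi$. At frequency zero the Laplacian is that of the Cartesian product of an edge and an $m$-clique, whose gap is $2$. So the gap of $W_t$ is at least
$$\frac{2-2\cos\varphi}{m+3}\ge\frac1\chi.\tag{2.5}$$

**The functions.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For parameters $\mu,\zeta>0$ chosen below, let
$$D=\{(w,u):|w|\le u\le1\},$$
$$f_{(j,-,l)}=\mu u+\zeta\operatorname{Re}(\omega^{-j}w),\qquad f_{(j,+,l)}=f_{(j,-,l)}+\tfrac12|w|^2 .$$
Then $f=\mu u+|w|^2/4$ and $f^*=0$. We start at the origin, so $\|\Pi g_0\|_2=\zeta$.

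The $u$-component of every tracked gradient always equals $\mu$. From now on $x_t,y_t,v_t$ denote $w$-components. If $|y_t^i|>\mu$, the oracle has the unique answer $(-y_t^i/|y_t^i|,1)$.

Consider the *auxiliary run* in which $v_t^i=-y_t^i/|y_t^i|$ always, with $v_t^i=0$ if $y_t^i=0$. It does not involve $\mu$. We shall find $\zeta\le Cn$ for which this run satisfies
$$|y_t^i|\ge\frac{c\,n\chi}{\chi+t}\qquad\text{for all }t,i.\tag{2.6}$$
This proves the theorem. Indeed, take $\mu=cn\chi/(2T)$. The true run then agrees with the auxiliary one for $T$ iterations. Since $\gamma_0=1$, every node has $u=1$ at times $1,\dots,T$, and the error is at least $\mu$.

**Reduction by symmetry.** In the auxiliary run, each of $x_t,y_t,v_t$ has the form $z^{(j,\pm,l)}=\omega^jz^{\pm,l}$. We identify it with a vector of $\mathbb C^{2m}$, on which
$$(W_tz)^{\pm,l}=\frac1{m+3}\Big(2\cos\varphi\;z^{\pm,l}+\sum_{l'}z^{\pm,l'}+\omega^{\pm2k_l(t)}z^{\mp,l}\Big).\tag{2.7}$$
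Let $\|\cdot\|$ be the maximum norm on $\mathbb C^{2m}$, so that $\|W_t\|\le1$, and let $\operatorname{av}$ be the mean of the coordinates. Let $R$ multiply the $\pm$ coordinates by $\omega^{\pm1}$. Then $W_{t+m}=RW_tR^{-1}$.

Each $W_t$ is within $O(1/m)$ of the projection that averages over $l$. Hence
$$\|(W_{t+1}-I)W_t\|+\|W_{t+1}(W_t-I)\|=O(1/m).\tag{2.8}$$
The next lemma reduces the dynamics over a period $I_k=\{km,\dots,km+m-1\}$ to one complex coordinate.

**Lemma 3.** *For $n$ larger than an absolute constant, there are a real number $h\asymp\varphi^2$, a vector $\mathbf e=\mathbf 1+O(\varphi)$ and a linear functional $\ell=\operatorname{av}+O(\varphi)$ with the following property. Let $z_{t+1}=W_t(z_t+a_t)$ in $\mathbb C^{2m}$, and put*
$$Z_k=\ell(R^{-k}z_{km}),\qquad Z_k'=R^{-k}z_{km}-Z_k\mathbf e,\qquad\alpha_k=\sum_{t\in I_k}\|a_t\|.$$
*Then for $k\ge1$:*

*(i)* $\;Z_{k+1}=(1-h)Z_k+\operatorname{av}\big(R^{-k}\sum_{t\in I_k}a_t\big)+O(\varphi\alpha_k)$;

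*(ii)* $\;\|Z_k'\|\le C\big(2^{-k}\|Z_1'\|+\sum_{1\le j<k}2^{j-k}\alpha_j\big)$;

*(iii)* $\;\sum_{t\in I_k}\|z_{t+1}-z_t\|+\max_{t\in I_k}\|R^{-k}z_t-Z_k\mathbf 1\|\le C(\varphi|Z_k|+\|Z_k'\|+\alpha_k)$.

*Proof.* Let $A(\varphi)=R^{-1}W_{m-1}\cdots W_0$, and temporarily regard $\varphi$ in $R$ and (2.7) as a complex parameter. For $t<m$ and $|\varphi|\le1$, the matrix $W_t$ differs by $O(|\varphi|/m)$ from its value at $\varphi=0$. So $A(\varphi)=A(0)+O(|\varphi|)$.

The eigenvalues of $A(0)$ are the $m$-th powers of $1$, $\frac{m+1}{m+3}$, $\frac3{m+3}$ and $\frac1{m+3}$. The first is simple, and the others are at most $e^{-1}$. The four spectral projections are products of the averages over $l$ and over the sign and their complements, so their norms are at most $4$. Consequently the resolvent of $A(0)$ is bounded, uniformly in $m$, outside the discs of radius $1/2$ about $0$ and of radius $1/4$ about $1$.

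The same holds for $A(\varphi)$ when $|\varphi|\le c$. Contour integration gives a simple eigenvalue $1-h(\varphi)$, analytic and bounded for $|\varphi|<c$. Its spectral projection is $Q=\mathbf e\,\ell$, with $\mathbf e,\ell$ as stated, and $\|A^k(I-Q)\|\le C2^{-k}$.

Exchanging the signs $\pm$ conjugates $A(\varphi)$ to $A(-\varphi)$. Thus $h$ is even, and $h=O(\varphi^2)$ by Cauchy's estimate. For real $\varphi$ we also have $\overline{A(\varphi)}=A(-\varphi)$, so $h$ is real. For $\varphi=2\pi/n$, our vectors have mean zero over the network. The gap bound on the left of (2.5) then gives $h\ge c\varphi^2$.

Now
$$R^{-k-1}z_{(k+1)m}=AR^{-k}z_{km}+\sum_{t\in I_k}R^{-1}W_{m-1}\cdots W_{t-km}R^{-k}a_t .$$
Applying $\ell$ gives (i), because $\operatorname{av}\circ W_s=\operatorname{av}+O(\varphi/m)$ for $s<m$. Applying $I-Q$ and iterating gives (ii).

For (iii), note that by (2.8) the evolution of a vector $b$ without input has total variation $O(\|b\|)$ within a period. The sequence $R^{-k}z_t-Z_k\mathbf 1$ is a sum of such evolutions. They start from $Z_k'+Z_k(\mathbf e-\mathbf 1)$, from the inputs $R^{-k}a_t$, and from the $m$ vectors $Z_k(W_s-I)\mathbf 1=O(\varphi|Z_k|/m)$. ∎

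After rescaling, the coordinates given by Lemma 3 will obey a perturbed differential equation. We show that its solutions stay away from zero.

**Lemma 4.** *For every $M\ge1$ there are $B\ge2M$ and $\epsilon,\theta\in(0,1)$ with the following property. Let $\xi,\eta:[0,\infty)\to\mathbb C$ be locally Lipschitz, with $|\xi|\le M$ and $B/2\le|\eta(0)|\le2B$. Suppose that almost everywhere on $\{|\eta|\ge\epsilon/2\}$*
$$\big|\xi'+\xi+\eta/|\eta|\big|\le\theta,\qquad|\eta'+\eta-\mathrm i\xi|\le\theta .$$
*Then $|\eta|\ge\epsilon$ everywhere.*

*Proof.* Take $\epsilon=1/(1000M^2)$. Write $\eta=re^{\mathrm i\psi}$ and $\mathrm i\xi=(p-\mathrm iq)e^{\mathrm i\psi}$ with $p,q$ real. While $r\ge\epsilon/2$,
$$r'=p-r,\qquad p'=-p+\frac{q^2}r,\qquad q'=1-q-\frac{pq}r,\tag{2.9}$$
up to errors of size at most $\theta_1=\theta(1+2M/\epsilon)$. In particular, $|r(s)-r(0)e^{-s}|\le2M^2$ during this time.

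Define $S$ by $r(0)e^{-S}=4M^2$; it is large when $B$ is large. On $[0,S]$ we have $r\ge2M^2$ and $|pq|/r\le1/4$. So $q'\ge\frac23-q$ for small $\theta$. For large $B$, it follows that $q\ge\frac12$ and $r\le13M^2$ on $[S-1,S]$. Integrating the equation for $p$ gives
$$p(S)\ge\frac{1-e^{-1}}{52M^2}-Me^{-S}-\theta_1>2\epsilon$$
for large $B$ and small $\theta$. At time $S$ the solution is therefore in the interior of the region
$$r\ge\epsilon,\qquad p\ge2\epsilon,\qquad8q+p/\epsilon\ge3 .$$
As long as it stays there, $r\le6M^2$. The vector field (2.9) points strictly inward on each face.

* If $r=\epsilon$, then $r'\ge\epsilon$.
* If $p=2\epsilon$, then $q\ge1/8$, and $p'\ge-2\epsilon+1/(384M^2)\ge\epsilon/2$.
* If $8q+p/\epsilon=3$, then $(8q+p/\epsilon)'\ge5-8pq/r$. This is at least $5$ when $q\le0$. When $q>0$ we have $p\le3\epsilon\le3r$ and $8q\le1$, so it is at least $2$.

For small $\theta$ these derivatives remain bounded below by a positive number when the errors are included. So the solution never reaches the boundary. ∎

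*Proof of Theorem 2.* It remains to prove (2.6). Assume for now only that $\zeta\le\varphi^{-3/2}$. Put
$$\tau_k=1+hk,\qquad\sigma_k=\frac{\varphi}{\tau_k}+\frac1k .$$
Let $X_k,X_k'$ and $Y_k,Y_k'$ be the quantities of Lemma 3 for $x$ and $y$.

**The iterates.** Here $a_t=\gamma_t(v_t-x_t)$ and $\|x_t\|\le1$. So $\alpha_k\le4/k$, and $X_k,X_k'$ are bounded. Iterating (i) from $\lceil k/2\rceil$, and then using (ii) and (iii), gives
$$X_k=O(1/\tau_k),\qquad X_k'=O(1/k),\qquad\sum_{t\in I_k}\|x_{t+1}-x_t\|=O(\sigma_k).\tag{2.10}$$
As $h/\tau_k\le1/k$, we also have $X_{k+1}=X_k+O(1/k)$. Therefore
$$R^{-k}(x_{(k+1)m}-x_{km})=X_k(R-I)\mathbf e+O(1/k).$$

**The tracked gradients.** Here $a_t=\Theta(x_{t+1}-x_t)$, where $\Theta$ keeps the $+$ coordinates and annihilates the others. Since $\operatorname{av}\Theta(R-I)\mathbf e=\mathrm i\varphi/2+O(\varphi^2)$ and $\varphi\sigma_k=O(1/k)$, part (i) gives
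$$Y_{k+1}=(1-h)Y_k+\frac{\mathrm i\varphi}2X_k+O(1/k).\tag{2.11}$$
In the first period,
$$y_t=\zeta W_{t-1}\cdots W_0\mathbf 1+\sum_{s<t}W_{t-1}\cdots W_s\Theta(x_{s+1}-x_s).$$
By summation by parts and (2.8), the sum is $O(1)$. Hence
$$y_t=\zeta\mathbf 1+O(\varphi^{-1/2})\qquad(0\le t\le m).\tag{2.12}$$
In particular, $Y_1=(1-h)\zeta+O(\varphi^{-1/2})$ and $Y_1'=O(\varphi^{-1/2})$.

The input in (2.11) is $O(\sigma_k)$. For $j<k$ we have $\tau_k/\tau_j\le1+h(k-j)$. Also $\tau_j\sigma_j$ is $O(1)$ for $j\le1/\varphi$ and $O(\varphi)$ for larger $j$. So
$$\tau_k\sum_{1\le j<k}(1-h)^{k-1-j}\sigma_j=O(1/\varphi+\varphi/h)=O(1/\varphi).$$
Define
$$\xi_k=\frac{\tau_kX_k}2,\qquad\eta_k=\frac{h\tau_k}{\varphi}Y_k,\qquad b_k=\frac{h\tau_k}{\varphi}(1-h)^k\zeta .$$
We have shown that there is an absolute constant $M\ge1$ with
$$|\xi_k|\le M,\qquad|\eta_k-b_k|\le M\qquad(k\ge1).\tag{2.13}$$
Part (ii) gives $\|Y_k'\|=O(2^{-k}\varphi^{-1/2}+\sigma_k)$. Part (iii) then gives
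$$\frac{h\tau_k}{\varphi}R^{-k}y_t=\eta_k\mathbf 1+O\big(\varphi|\eta_k|+\varphi^{1/2}\big)\qquad(t\in I_k,\ k\ge1).\tag{2.14}$$

**Choice of $\zeta$.** Take $B,\epsilon,\theta$ from Lemma 4; they are absolute constants. Let $s_0\ge1$ be a constant fixed below, put $k_0=\lceil s_0/h\rceil$, and define $\zeta$ by $b_{k_0}=B$. For fixed $s_0$, the ratio $\zeta/n$ is bounded above and below. So $\zeta\le\varphi^{-3/2}$ for large $n$, as assumed.

The sequence $b_k$ is nonincreasing. By (2.13), $|\eta_k|\ge B/2$ for $1\le k\le k_0$, and $|\eta_k|\le2B$ for $k\ge k_0$.

**The limiting equation.** Let $k\ge k_0$. Below, $o(1)$ tends to zero as $n\to\infty$, uniformly in $m$ and $k$. We have
$$\frac{\tau_{k+1}}{\tau_k}=1+O\Big(\frac h{s_0}\Big),\qquad\frac{\tau_{k+1}}k=h\Big(1+O\Big(\frac1{s_0}\Big)\Big),\qquad\sum_{t\in I_k}\gamma_t=\frac{2+o(1)}k .$$
So (2.11) becomes
$$\frac{\eta_{k+1}-\eta_k}h=-\eta_k+\mathrm i\xi_k+O(1/s_0)+o(1).$$
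Suppose that $|\eta_k|\ge\epsilon/4$ and $t\in I_k$. Then (2.14) gives $R^{-k}v_t=-(\eta_k/|\eta_k|)\mathbf 1+o(1)$, and (2.10) gives $\|x_t\|=O(1/s_0)$. Part (i) for $x$ becomes
$$\frac{\xi_{k+1}-\xi_k}h=-\xi_k-\frac{\eta_k}{|\eta_k|}+O(1/s_0)+o(1).$$

Interpolate $\xi_k$ and $\eta_k$ linearly between the times $h(k-k_0)$. The increments of $\eta_k$ are $O(h)$. So whenever the interpolant has modulus at least $\epsilon/2$, the preceding $\eta_k$ has modulus at least $\epsilon/4$. Fix a large absolute constant $s_0$, and then take $n$ large. The interpolants satisfy the hypotheses of Lemma 4, and hence $|\eta_k|\ge\epsilon$ for all $k\ge1$.

By (2.14), every coordinate of $y_t$ has modulus at least $cn/\tau_k$ for $t\in I_k$, $k\ge1$. By (2.12) the same holds for $k=0$. Since $\tau_k\le1+Ct/\chi$, this is (2.6). ∎

The two theorems determine the worst case.

**Corollary 2.** *Let $\chi\ge2$, $C_0\chi^{-2}\le\nu\le1$ and $T\ge\chi\ln(e\chi)$. Over all networks and problems that satisfy Assumptions 1–3 and $\zeta\le C_0KL\rho$, Algorithm 1 has*
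$$\sup\frac{f(\bar x_T)-f^*}{L\rho^2}\asymp\frac{\chi^{3/2}\nu^{1/4}}{T}.$$

*Proof.* In this range $\chi K\asymp\chi^{3/2}\nu^{1/4}$, and $\chi^2\rho\zeta/T^2\le C_0\chi KL\rho^2/T$. Apply Theorems 1 and 2. ∎

In the example, only $\mu$ depends on $T$. The value of $\zeta$ stays fixed as $T\to\infty$, so the lower bound is not caused by the initial transient.

## 3. Conclusion

Under Assumptions 1–3, replacing edges does affect the decentralized conditional gradient method. Up to a rate of order $\chi^{-2}$, the coefficient of $L\rho^2/T$ is $O(\chi)$. Above that rate its worst-case value is of order $\chi^{3/2}\nu^{1/4}$. We have not proved a lower bound for $\nu<C_0\chi^{-2}$.

When $\chi$ is bounded, as it typically is for dense random graphs, the upper bound changes only by a constant factor over the whole range of $\nu$. This is consistent with the experiment in [4], which used such graphs.

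## References

1. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3 (1956), 95–110.
2. E. S. Levitin, B. T. Polyak. Constrained minimization methods. *USSR Comput. Math. Math. Phys.* 6:5 (1966), 1–50.
3. H.-T. Wai, J. Lafond, A. Scaglione, E. Moulines. Decentralized Frank–Wolfe algorithm for convex and nonconvex problems. *IEEE Trans. Automat. Control* 62 (2017), 5522–5537.
4. R. Vedernikov, A. Rogozin, A. Gasnikov. Decentralized conditional gradient method over time-varying graphs. arXiv:2307.10978.
5. Y. Li, C. Qu, H. Xu. Communication-efficient projection-free algorithm for distributed optimization. arXiv:1805.07841.
6. A. Koloskova, T. Lin, S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. arXiv:2202.03836.
7. S. A. Alghunaim, H. Cai, A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958.
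8. A. Rogozin, C. A. Uribe, A. Gasnikov, N. Malkovsky, A. Nedić. Optimal distributed optimization on slowly time-varying graphs. arXiv:1805.06045.
9. D. Metelev, A. Rogozin, D. Kovalev, A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? arXiv:2301.11817.
10. D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov, A. Proskurnikov. Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds. arXiv:2307.12562.
11. D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824.
12. D. Dier. Non-autonomous maximal regularity for forms of bounded variation. arXiv:1406.2884.
13. R. V. Chacon, D. S. Ornstein. A general ergodic theorem. *Illinois J. Math.* 4 (1960), 153–160.
14. Y. Ouyang, D. Spector, C. B. Stockdale. A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068.
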